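# Breakdown Point One Half or Zero: Localized and Incremental Rejection of Randomly Located Outliers in Detectable Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how many outliers a large-scale networked dynamical system can tolerate when the estimation error and the resources of each agent must not grow with network size or time. Measurements are corrupted at random locations with rate $p$, and an adversary chooses the corrupted values. The systems are locally coupled on graphs of bounded degree and are uniformly detectable as a whole. They may be time varying and exponentially unstable. For linear systems we prove a dichotomy. 1) If balls in the graph grow subexponentially, then for every $p<1/2$ a localized and incremental estimator keeps every agent's error bounded in probability, with constant memory, computation, and communication per agent. The value $1/2$ is optimal. 2) On every family of graphs with exponential growth, there are such systems for which no estimator, even a centralized one, tolerates any $p>0$. For Lipschitz nonlinear systems and subexponential growth, the same algorithm, with its local problems solved globally, has bounded mean square error below a positive outlier rate that is independent of network size.**

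***Index Terms*—Breakdown point, distributed estimation, multiagent systems, outlier rejection.**

## I. Introduction

Power grids, sensor networks, and robot swarms have states whose dimension is proportional to the number of agents. An estimator for such a system should be *localized*, so that the work of an agent does not grow with the network, and *incremental*, so that it does not grow with time. It must also survive bad data, because a large network has faulty readings somewhere at every instant.

Matsuka and Chung [1] pursued all three goals through distributed factor graph optimization. They proved convergence rates for a localized batch solver, built an incremental version for Gaussian noise, and used the Huber loss to reject outliers occurring at rate $2.5\%$ in a simulated grid of 400 agents. Their theorems concern the distance to a minimizer and do not bound the estimation error under outliers. This raises the question of whether the three goals are compatible, and up to which outlier rate.

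There are two obstacles. First, detectability is a property of the whole network, so a bounded window of data need not determine any state. An agent must then rely on earlier estimates, its own and those of others. Second, random outliers form arbitrarily large clusters in a large network. Local failures are therefore certain, and unstable dynamics amplify them and pass them to the neighbors.

We show that both obstacles can be overcome for all uniformly detectable linear systems, at every rate below $1/2$, exactly when the graphs have subexponential growth. This includes grids and all other networks of polynomial growth.

### A. Related Work

*1) Localized Estimation:* Localized Kalman filters were developed in [2] and [3]. Exponential decay of sensitivity in graph-structured programs was proved in [4], and subexponential growth was used in [5] to localize linear-quadratic control. These works do not treat outliers. Our Lemma 1 is a decay estimate of this kind, proved by the hole-filling method of [6].

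*2) Estimation With Outliers:* The closest result is due to Chen, Koehler, Moitra, and Yau [7], whose corruption model we apply to each agent. They reach every rate below $1/2$ and compete with an oracle Kalman filter, which is a finer measure of accuracy than ours. Their estimator is centralized, exponentially unstable dynamics are excluded, and their bounds grow with the dimension and the horizon. The centralized moving horizon estimator of [8] has bounded error for outliers of any size, given an accurate prior and a fixed bound on the number of outliers in every window. Distributed methods with saturated innovations exist for static fields [9] and for dynamical systems in which every sensor estimates the entire state [10]. They restrict the attacked sensors deterministically. To our knowledge, no earlier result covers a constant rate of arbitrary outliers in general detectable networks with guarantees uniform in size and time.

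*3) Erasures and Threshold Theorems:* If the locations of bad measurements are known, the mean square error of a fixed system has a critical loss rate [11], while boundedness in probability holds at every loss rate below one [12]. Our Lemma 4 is an analogue of the latter fact that is uniform in the dimension. Noise thresholds independent of system size are familiar from cellular automata [13] and topological codes [14]. From [14] we take the idea of counting sets of which the noise must occupy at least half. The use of random sampling to count such sets is inspired by cut counting [15], [16]. Our scale variable adapts the zooming technique of quantized control [17].

### B. Summary of Contributions and Article Organization

All results concern uniformly detectable families on graphs of bounded degree.

1. We give an algorithm for localized incremental outlier rejection (LIOR). For linear systems and subexponential growth, it tolerates every $p<1/2$ (Theorem 2). The number of communication rounds per time step does not depend on $p$.
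2. For Lipschitz nonlinear systems and subexponential growth, LIOR has bounded mean square error below a positive outlier rate (Theorem 3).
3. For exponential growth, there are linear systems for which no estimator tolerates any positive rate (Theorem 4). Hence the breakdown point of a family of graphs is either $1/2$ or $0$ (Corollary 2).

The constants are independent of network size and time, but they can be very large. We make no claim of practical efficiency or of optimal accuracy.

Section II states the problem and the algorithm. Section III analyzes one local window, and Section IV analyzes the recursion. Section V proves the impossibility results, and Section VI concludes.

## II. Problem Statement

For a vector, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. For a set, $|\cdot|$ is its cardinality.

Let $\mathfrak G$ be a nonempty family of finite connected graphs with uniformly bounded degree. Their vertices are the agents. Let $\mathcal N^i_r$ be the set of agents within $r$ hops of $i$, and let $g(r)$ be the largest value of $|\mathcal N^i_r|$ in $\mathfrak G$. Since $g(r+r')\le g(r)g(r')$, exactly one of the following holds:

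- the growth is *subexponential*: $\log g(r)=o(r)$;
- the growth is *exponential*: $g(r)\ge b^r$ for some $b>1$ and all $r$.

### A. Motivating Example

As in [1], consider the locally coupled system

$$
\begin{aligned}
x_{i,\tau}&=a_{i,\tau}(x_{\mathcal N^i_1,\tau-1})+w_{i,\tau},\\
y_{i,\tau}&=c_{i,\tau}(x_{\mathcal N^i_1,\tau})+v_{i,\tau}+\psi_{i,\tau}.
\end{aligned}\tag{D1}
$$

Here $x_{i,\tau}\in\mathbb R^n$, $y_{i,\tau}\in\mathbb R^m$, the terms $w,v$ are ordinary noise, and $\psi$ contains the outliers. The known maps $a_{i,\tau},c_{i,\tau}$ are $L$-Lipschitz in the maximum norm, with $L\ge1$.

A robust loss alone does not suffice. Take a directly measured scalar random walk, with the same Huber loss on its dynamics and measurement factors. Let the last two readings equal a large number $M$. In units of the asymptotic slope of the loss, following these readings costs $M+O(1)$, while ending below $M/2$ costs at least $3M/2-O(1)$. Thus an event of probability $p^2$ allows an arbitrarily large error.

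### B. Assumptions and Breakdown Point

A *site* is a pair $(i,\tau)$. The distance $d$ between two sites is the maximum of their hop distance and their time difference. Scalar quantities attached to sites inherit this distance.

For any sequence $X=(x_{t_0},\dots,x_{t_1})$ of network states, let $\mathcal R(X)$ list the following residuals of the factor graph:

- the *state residuals* $x_{i,t_0}$ and $x_{i,\tau}-a_{i,\tau}(x_{\mathcal N^i_1,\tau-1})$ for $t_0<\tau\le t_1$;
- the *outputs* $c_{i,\tau}(x_{\mathcal N^i_1,\tau})$ for $t_0\le\tau\le t_1$.

*Assumption 1 (Uniform Detectability):* For all intervals $[t_0,t_1]$ and all $X,X'$,

$$\|X-X'\|\le\mu\,\|\mathcal R(X)-\mathcal R(X')\|.\tag{1}$$

For a linear system, (1) says that the centralized least-squares objective is uniformly strongly convex. It holds whenever some centralized observer with bounded gain has uniformly exponentially stable error dynamics in the Euclidean norm. No individual agent needs to be observable. A *uniformly detectable family* is a set of systems (D1) on graphs in $\mathfrak G$ with common $n,m,L,\mu$.

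*Assumption 2 (Noise and Outliers):* Each of $|x_{i,0}|$, $|w_{i,\tau}|$, and $|v_{i,\tau}|$ has eighth moment at most $\bar\sigma^8$. The vector $\psi$ vanishes outside a random set $B$ of scalar measurement indices. Each index lies in $B$ with probability at most $p$, and the parts of $B$ at different sites are independent.

No other independence is assumed. The outlier values may depend on all of $B$ and on the entire past and future trajectory.

*Definition 1 (Scalable Estimator):* A causal estimator is *scalable* if, in each time step, each agent uses a bounded number of communication rounds with its neighbors, stores and sends a bounded number of real numbers, and solves problems of bounded size. The bounds must be uniform over the family and over time. Communication and computation are assumed to be reliable.

*Definition 2 (Breakdown Point):* A family *tolerates* rate $p$ if its members have causal estimators such that, for every $\bar\sigma$,

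$$\lim_{\lambda\to\infty}\ \sup\ \mathbb P(|\hat x_{i,t}-x_{i,t}|>\lambda)=0.\tag{2}$$

The supremum is over members, agents, times, and all laws allowed by Assumption 2. The *breakdown point* $p^*(\mathfrak G)$ is the supremum of the rates $p>0$ tolerated by every uniformly detectable linear family on $\mathfrak G$. It is zero if there is no such rate.

From here through Section IV, the growth is subexponential. At most $h(r)=(n+m)(2r+1)g(r)$ scalar residuals lie within distance $r$ of a site, and

$$V(\delta)=\sum_{r\ge0}h(r)e^{-\delta r}<\infty\qquad\text{for all }\delta>0.$$

### C. Local Windows

*Lemma 1 (Decay of Influence):* Under Assumption 1, there are $C_1,\gamma>0$, depending only on $n,m,L,\mu,g$, with the following property. Let $\Delta=\mathcal R(X')-\mathcal R(X)$. Then at every site $z$,

$$|X'_z-X_z|\le C_1\max_f e^{-5\gamma d(z,f)}|\Delta_f|,\tag{3}$$

where $f$ ranges over the scalar state residuals and the scalar outputs strictly earlier in time than $z$.

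*Proof:* See the Appendix. ■

For a block length $T$, set

$$K=2+\Big\lceil\frac{\log(L+1)}{\gamma}\Big\rceil,\quad R=KT,\quad \kappa=e^{-\gamma T/2},\quad \Lambda=(L+1)^T,\quad \Gamma=\frac{\Lambda^2}{\kappa}.$$

Block $k\ge1$ is the interval $[t_0,t_0+T]$ with $t_0=(k-1)T$. The *window* $\Omega=\Omega_{i,k}$ consists of the measurement indices of agents in $\mathcal N^i_{R-T}$ at times $t_0\le\tau<t_0+T$. Its *target* is the site $z_*=(i,kT)$.

Two trajectories on the block are *$r$-close off* $J\subseteq\Omega$ if, in the maximum norm,

- their initial states differ by at most $r$;
- their other state residuals differ by at most $\kappa^2r$;
- their outputs on $\Omega\setminus J$ differ by at most $\kappa^2r$.

By the Lipschitz bound, their states then differ by at most $\Lambda r$, and so do their outputs before time $t_0+T$.

*Definition 3 (Separating Family):* A nonempty family $\mathcal T$ of subsets of $\Omega$ is *separating* if, for all $B_1,B_2\in\mathcal T$ and $r\ge0$, trajectories that are $r$-close off $B_1\cup B_2$ differ by at most $\kappa r/2$ at $z_*$.

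The members of $\mathcal T$ are the outlier patterns that the agent is prepared to consider. Section III constructs separating families that contain $B\cap\Omega$ with high probability.

### D. LIOR Algorithm

Agent $i$ keeps an estimate $\bar x_{i,k}$ of $x_{i,kT}$ and a scale $s_{i,k}\ge1$. For each window it has a separating family $\mathcal T$.

A *candidate* consists of initial states $x'_{j,t_0}$ and process noises $w'_{j,\tau}$ on the block, for $j\in\mathcal N^i_R$, together with a set $B'\in\mathcal T$. These determine a state at $z_*$ and outputs $c'_z$ for all $z\in\Omega$. The agent minimizes $r$ over all candidates subject to

$$|x'_{j,t_0}-\bar x_{j,k-1}|\le r,\qquad |w'_{j,\tau}|\le\kappa^2r,\qquad |y_z-c'_z|\le\kappa^2r\ \ (z\in\Omega\setminus B').\tag{P1}$$

The minimum $r^*$ is attained, by continuity and compactness. Ties are broken lexicographically.

---

**Algorithm 1: LIOR at agent $i$.** Set $\bar x_{i,0}=0$ and $s_{i,0}=1$. For $k=1,2,\dots$:

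1. Between times $kT$ and $(k+1)T$, collect $\bar x_{j,k-1}$, $s_{j,k-1}$, and the measurements of block $k$ from all $j\in\mathcal N^i_R$.
2. Set $\bar s=\max_{j\in\mathcal N^i_R}s_{j,k-1}$ and solve (P1).
3. If $r^*\le\Gamma\bar s$, *accept*: let $\bar x_{i,k}$ be the minimizer's state at $z_*$, and set $s_{i,k}=\max\{1,\kappa\bar s\}$.
4. Otherwise *reject*: obtain $\bar x_{i,k}$ by propagating the estimates $\bar x_{j,k-1}$ through the noise-free dynamics, and set $s_{i,k}=\Gamma\bar s$.
5. For $(k+1)T\le t<(k+2)T$, output $\hat x_{i,t}$ by propagating the estimates $\bar x_{j,k-1}$ to time $t$ without noise.

For $t<2T$, output the propagation of the zero initial state.

---

Step 3 limits the damage that a cluster of outliers can do. Step 4 lets the agents recover when their own estimates are at fault.

### E. Algorithmic Complexity of LIOR

Step 1 takes $K$ rounds of flooding per time step. Step 5 spans fewer than $3T\le R$ steps, so the collected data suffice. Each agent handles $O((n+m)Tg(R))$ data values and needs the model only within $R$ hops. LIOR is therefore scalable.

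For a linear system, (P1) is one linear program for each $B'\in\mathcal T$. The family $\mathcal T$ can itself be found by a search of bounded size. Indeed, separation is checked by local linear programs, and $\mathbb P(B\cap\Omega\notin\mathcal T)$ is multilinear in the laws at the individual sites, so its maximum is attained at extreme laws. For a nonlinear system, (P1) has bounded size but may be nonconvex, and we assume that it is solved globally.

## III. Mathematical Properties of a Local Window

We must show that two typical outlier patterns cannot together hide a growing trajectory. A union bound over all possible supports has a constant entropy cost per point and works only for small $p$. To reach $1/2$, we use linearity to find a large part of the support whose entropy per point is arbitrarily small.

### A. Skeletons of Growing Solutions

Let $\Omega$ be any finite nonempty set of measurement indices, ordered by time with ties broken arbitrarily. Write $\prec$ for this order. Let $F$ be a matrix on $\Omega$ such that $F(z,z')=0$ unless $z'\prec z$, and

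$$\sum_{z'}|F(z,z')|e^{4\gamma d(z,z')}\le C_0\quad\text{for all }z,\qquad C_0\ge2.\tag{4}$$

Call $u\in\mathbb R^\Omega$ *admissible* if $|u-Fu|\le1$, and let $Y(u)=\{z:|u(z)|>1\}$.

Suppose that $|u-Fu|\le a$ and $|u(z)|\ge2a>0$. By (4), there is a *backward step* to a point $z'\prec z$ with

$$|u(z')|\ge e^{4\gamma d(z,z')}|u(z)|/(2C_0).\tag{5}$$

The *length* of a sequence of points is the sum of its consecutive distances. Put $A=2\log(2C_0)/\gamma$. A nonempty set $P\subseteq\Omega$ is *dense* if some tree with vertex set $P$ has total $d$-length at most $A|P|$. A *skeleton* of $u$ is a dense subset of $Y(u)$ that is maximal under inclusion.

We use three elementary facts.

*(a)* Let $P$ be a skeleton of $u$, let $z\in\Omega$, and let $z_1,\dots,z_j$ be distinct points of $Y(u)\setminus P$. Then

$$Aj\le d(z,P)+\operatorname{length}(z,z_1,\dots,z_j).\tag{6}$$

Otherwise, adding these points to $P$ would give a larger dense set.

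*(b)* By traversing the tree, any subset of a dense $N$-point set can be listed with length at most $2AN$. Summing $e^{-\delta\cdot\text{length}}$ over all lists shows that, for every $\delta>0$, the number of $j$-point sets contained in some dense $N$-point set is at most

$$|\Omega|\,e^{2\delta AN}V(\delta)^j.\tag{7}$$

*(c)* A dense $N$-point set $P$ has an *$\ell$-net*, meaning a subset within distance $\ell$ of every point of $P$, of size at most $2AN/\ell+1$. To see this, take a maximal subset with mutual distances greater than $\ell$ and list it as in (b).

*Lemma 2 (Choice of a Skeleton):* Let $\Theta\ge2$ and $H\ge6\log\Theta\cdot\log(2|\Omega|)$. Suppose that $u$ is admissible and $|u|>e^H$. Then for some $\lambda\ge1$, the vector $u/\lambda$ has a skeleton $P$ with

$$|P|\ge N_0:=\frac{H}{2\log(2C_0)},$$

and $|u(z)|/\lambda>\Theta$ on at least half of $P$.

*Proof:* Start at a maximizer $z_0$ of $|u(z)|$. Take backward steps until the first point $z_{j+1}$ with $|u(z_{j+1})|\le e^{H/2}$. By (5), $j+1\ge N_0$. Since $|u(z_j)|\le|u(z_0)|$, (5) also gives

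$$4\gamma\operatorname{length}(z_0,\dots,z_j)\le j\log(2C_0).$$

Thus $\{z_0,\dots,z_j\}$ is dense.

For $0\le l\le\lceil\log_2(2|\Omega|)\rceil$, put $\lambda_l=e^{H/2}\Theta^{-l}$. The hypothesis on $H$ gives $\lambda_l\ge1$. Extend the dense set successively to skeletons $P_0\subseteq P_1\subseteq\cdots$ of $u/\lambda_0,u/\lambda_1,\dots$. All have at most $|\Omega|$ points, so $|P_l|\le2|P_{l-1}|$ for some $l\ge1$. Take $P=P_l$ and $\lambda=\lambda_l$. ■

*Lemma 3 (Rigidity):* Let admissible vectors $u,u'$ have a common skeleton $P$, and let $z\in\Omega$. If they differ by at most $1$ at every point of $P$ preceding $z$, then

$$|u(z)-u'(z)|\le8C_0e^{\gamma d(z,P)}.$$

*Proof:* The difference $\tilde u=u-u'$ satisfies $|\tilde u-F\tilde u|\le2$. We may assume that $|\tilde u(z)|\ge4$. Take backward steps $z=z_0,z_1,\dots$ until the first point $z_{j+1}$ with $|\tilde u(z_{j+1})|<4$. Let $D$ be the length of this sequence.

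The points $z_1,\dots,z_j$ lie outside $P$ and in $Y(u)\cup Y(u')$. At least half of them lie in the same one of these two sets. Applying (6) to that subsequence gives $(2C_0)^j\le e^{\gamma(d(z,P)+D)}$. Hence, by (5),

$$4>|\tilde u(z)|\,e^{4\gamma D}(2C_0)^{-j-1}\ge|\tilde u(z)|\,e^{-\gamma d(z,P)}/(2C_0).\qquad ■$$

### B. Reconstruction From a Sparse Sample

For $O\subseteq\Omega$ and $z\in\Omega$, consider identities

$$u(z)=\sum_{z'\in O}Q(z,z')u(z')+\sum_{z'\in\Omega}Q'(z,z')(u-Fu)(z')\tag{8}$$

that hold for all $u\in\mathbb R^\Omega$, with $Q(z,\cdot)=0$ off $O$. Such identities exist because $F$ is strictly triangular. Let $M_z(O)$ be the least possible value of

$$\sum_{z'}\big(|Q(z,z')|+|Q'(z,z')|\big)e^{\gamma d(z,z')}.$$

For each $O$ and $z$, fix coefficients that attain it.

*Lemma 4 (Sparse Samples Suffice):* For each $\eta\in(0,1)$, there is $M\ge1$, depending only on $\eta,\gamma,C_0,h$, with the following property. Let $z\in\Omega$ and $S\subseteq\Omega\setminus\{z\}$ satisfy

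$$Aj\le\operatorname{length}(z,z_1,\dots,z_j)\quad\text{for all distinct }z_1,\dots,z_j\in S.$$

Let $O$ contain each point of $\Omega\setminus S$ independently with probability $\eta$, and no point of $S$. Then $\mathbb P(M_z(O)>M)\le1/16$.

*Proof:* See the Appendix. ■

### C. Separation at Every Rate Below One Half

*Theorem 1 (Typical Patterns Cannot Hide Growth):* Assume subexponential growth, and let $B$ be as in Assumption 2 with $p<1/2$. There are $c,C_2>0$, depending only on $p,m,h,\gamma,C_0$, such that the following holds. For every $F$ as in (4) and every $H\ge C_2\log(2|\Omega|)$, there is a family $\mathcal T$ of subsets of $\Omega$, the same for all allowed laws of $B$, such that:

1. $\mathbb P(B\cap\Omega\notin\mathcal T)\le e^{-cH}$;
2. if $u$ is admissible and $Y(u)\subseteq B_1\cup B_2$ with $B_1,B_2\in\mathcal T$, then $|u|\le e^H$.

*Proof:* Say that a set *captures* a nonempty set $W$ if it contains at least half of $W$. If $W\subseteq B_1\cup B_2$, then $B_1$ or $B_2$ captures $W$. Hoeffding's inequality, applied to the sites, gives

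$$\mathbb P(B\text{ captures }W)\le e^{-\alpha|W|},\qquad\alpha=2(1/2-p)^2/m.\tag{9}$$

*Step 1: Types.* For an admissible $u$ with skeleton $P$, the *type* of $(u,P)$ consists of $P$ and the integers $\lfloor u(z)\rfloor$ for $z\in P$. Given $P$ and the earlier integers, Lemma 3 leaves at most $8C_0+2\le9C_0$ choices for the next integer. By (7), the number of types with $|P|=N$ is at most $|\Omega|e^{\beta N}$, where $\beta=2A+\log(9C_0V(1))$.

Choose one representative $\hat u$ of each type, and define

$$W=\{z:|\hat u(z)|>9C_0e^{\gamma d(z,P)}\}.$$

By Lemma 3, every $u$ of this type satisfies

$$W\subseteq Y(u),\qquad |u(z)|\le17C_0e^{\gamma d(z,P)}\quad(z\notin W).\tag{10}$$

Put $A_1=(\beta+1)/\alpha$. Call the type *large* if $|W|\ge A_1N$, and *small* otherwise. By (9),

$$\mathbb P(B\text{ captures the set }W\text{ of some large type with }|P|=N)\le|\Omega|e^{-N}.\tag{11}$$

*Step 2: Constants for the small types.* Make the following choices in order.

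- Put $\delta=\alpha/(64A)$.
- Choose an integer $\ell$ such that $\varepsilon=4A/\ell$ satisfies $\varepsilon\log(4eV(\delta)h(\ell))\le\alpha/32$. This is possible because $\log h(\ell)=o(\ell)$.
- Choose $\eta\in(0,1)$ with $\eta\le A/(4\ell)$ and $(1-\eta)^{A_1}\ge e^{-\alpha/16}$.
- Take $M$ from Lemma 4, and put $\Theta_0=17C_0Me^{\gamma\ell}$ and $\Theta=2\Theta_0+1$.
- Take $C_2$ so large that Lemma 2 applies and $N_0\ge\ell/A$.

*Step 3: A short list of sets.* For $O\subseteq\Omega$, let $\mathcal W(O,N)$ consist of all sets with at least $N/4$ points that have the form

$$\Big\{z\in\Omega:\ d(z,I)\le\ell,\ \ M_z(O)\le M,\ \ \Big|\sum_{z'\in O\cap I}Q(z,z')\xi_{z'}\Big|>\Theta_0+1\Big\}.\tag{12}$$

Here $I$ is a nonempty subset of some dense $N$-point set, $|I|\le\varepsilon N$, and $\xi\in\mathbb R^I$.

Fix $I$ with $|I|=j$. The set (12) is determined by at most $2h(\ell)j$ strict affine inequalities in $j$ variables. Any $q\ge j$ such inequalities have at most $(eq/j)^j$ truth patterns [18], [19]. With (7), this gives

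$$|\mathcal W(O,N)|\le|\Omega|e^{2\delta AN}\sum_{1\le j\le\varepsilon N}\big(2eV(\delta)h(\ell)\big)^j\le|\Omega|e^{\alpha N/16}.\tag{13}$$

*Step 4: Small types are found on the list.* Let $O$ contain each point of $\Omega$ independently with probability $\eta$. This sample is auxiliary and is independent of $B$. Suppose that $(u,P)$ has small type, $|P|=N\ge N_0$, and $|u(z)|>\Theta$ on at least half of $P$. We claim that

$$\mathbb P_O\big(\text{some member of }\mathcal W(O,N)\text{ lies in }Y(u)\big)\ge\tfrac12e^{-\alpha N/16}.\tag{14}$$

Put $S=W\setminus P$. Since $|S|<A_1N$, the event $O\cap S=\varnothing$ has probability at least $e^{-\alpha N/16}$. Condition on it. By (6), Lemma 4 applies at each $z\in P$. Two applications of Markov's inequality show that, with conditional probability at least $1/2$,

$$|\{z\in P:M_z(O)>M\}|\le N/4\quad\text{and}\quad|O\cap P|\le4\eta N.$$

On this event, let $I$ be the union of $O\cap P$ and an $\ell$-net of $P$ as in (c). Then $|I|\le\varepsilon N$ and $O\cap I=O\cap P$.

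Consider $z$ with $d(z,I)\le\ell$ and $M_z(O)\le M$. Every $z'\in O\setminus P$ lies outside $W$, so (10) gives $|u(z')|\le17C_0e^{\gamma\ell}e^{\gamma d(z,z')}$. By (8),

$$\Big|u(z)-\sum_{z'\in O\cap I}Q(z,z')u(z')\Big|\le\Theta_0.$$

For $\xi=u|_I$, the set (12) therefore lies in $Y(u)$. It contains every $z\in P$ with $|u(z)|>\Theta$ and $M_z(O)\le M$, and there are at least $N/4$ such points. This proves (14).

*Step 5: The family $\mathcal T$.* For $B'\subseteq\Omega$, let $q_N(B')$ be the probability over $O$ that $B'$ captures a member of $\mathcal W(O,N)$. By (9) and (13),

$$\mathbb E\,q_N(B\cap\Omega)\le|\Omega|e^{-3\alpha N/16}.$$

Put $B'$ in $\mathcal T$ if, for every $N\ge N_0$, it captures no set $W$ of a large type with $|P|=N$, and $q_N(B')<\frac14e^{-\alpha N/16}$. By (11) and Markov's inequality,

$$\mathbb P(B\cap\Omega\notin\mathcal T)\le|\Omega|\sum_{N\ge N_0}\big(e^{-N}+4e^{-\alpha N/8}\big).$$

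Since $N_0$ is a fixed multiple of $H$, the first assertion follows after enlarging $C_2$.

Suppose that $u$ violates the second assertion. Replace it by the vector $u/\lambda$ of Lemma 2, which is still admissible and still has $Y(u)\subseteq B_1\cup B_2$. If its type is large, then $B_1$ or $B_2$ captures $W$, by (10). If its type is small, then (14) gives

$$q_N(B_1)+q_N(B_2)\ge\tfrac12e^{-\alpha N/16}.$$

Both cases contradict $B_1,B_2\in\mathcal T$. ■

*Corollary 1 (Separating Families):* Under subexponential growth and Assumptions 1 and 2, the following hold for all sufficiently large $T$, uniformly over the family and the windows.

1. The family $\mathcal T=\{\varnothing\}$ is separating.
2. If the systems are linear and $p<1/2$, there is a separating family with $\mathbb P(B\cap\Omega\notin\mathcal T)\le e^{-c\gamma T/4}$.

*Proof:* Let $X,X'$ be $r$-close off $J$. If $r=0$, they coincide, so assume $r>0$. Put $\varphi(f)=r\kappa^2e^{\gamma d(f,z_*)}$. We claim that

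$$|\Delta_f|\le\varphi(f)\tag{15}$$

for all state residuals, and for all outputs before time $kT$ that are not in $J$. The initial residuals have $d(f,z_*)\ge T$, so $\varphi(f)\ge r$. The outputs outside $\Omega$ have $d(f,z_*)>(K-1)T$, so $\varphi(f)\ge\Lambda r$. The remaining residuals differ by at most $\kappa^2r$. This proves (15).

If $J=\varnothing$, Lemma 1 gives $|X'_{z_*}-X_{z_*}|\le C_1\kappa^2r$. This is at most $\kappa r/2$ for large $T$.

Now let the system be linear, and put $C_0=\max\{2,LC_1e^{5\gamma}\}$. For $z\in\Omega$, Lemma 1 gives $|\Delta_z|\le C_0\max_fe^{-5\gamma d(z,f)}|\Delta_f|$, where $f$ ranges over the state residuals and the strictly earlier outputs. All these quantities are linear in $X'-X$. By the Hahn–Banach theorem, there are coefficients independent of $X,X'$ such that

$$\Delta_z=\sum_fF_0(z,f)\Delta_f,\qquad\sum_f|F_0(z,f)|e^{5\gamma d(z,f)}\le C_0.$$

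For $z,z'\in\Omega$, define

$$F(z,z')=F_0(z,z')\frac{\varphi(z')}{\varphi(z)},\qquad u(z)=\frac{\Delta_z}{C_0\varphi(z)}.$$

The matrix $F$ does not depend on $r$ and satisfies (4). By (15), $u$ is admissible and $Y(u)\subseteq J$.

Since $|\Omega|\le mTg(KT)=e^{o(T)}$, Theorem 1 applies with $H=\gamma T/4$ when $T$ is large. If $J$ is a union of two members of the resulting family, then $|\Delta_z|\le C_0e^H\varphi(z)$ on all of $\Omega$. By (15) and Lemma 1,

$$|X'_{z_*}-X_{z_*}|\le C_1C_0\kappa^{3/2}r,$$

which is at most $\kappa r/2$ for large $T$. ■

## IV. Incremental Estimation

Some windows have outlier patterns outside $\mathcal T$, and their errors enter later windows. We now show that these errors do not accumulate.

### A. Recovery From Local Failures

*Lemma 5 (Stability of the Recursion):* Under Assumption 2, run LIOR with separating families such that $\mathbb P(B\cap\Omega\notin\mathcal T)\le\pi_0$ in every window. If $0<\theta\le2$ and

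$$\rho_0:=g(R)^2\big(\kappa^{2\theta}+\pi_0(4\Gamma^3)^{2\theta}\big)<1,\tag{16}$$

then $\mathbb E|\hat x_{i,t}-x_{i,t}|^\theta$ is bounded uniformly over the family, the agents, time, and the allowed laws.

*Proof:* Put $e_{i,k}=\bar x_{i,k}-x_{i,kT}$ and

$$U_{i,k}=\max\{s_{i,k},\ |e_{i,k}|^2/s_{i,k}\}\ \ge\ |e_{i,k}|.$$

Fix $i$ and $k$. Let $\nu_{i,k}$ be $\kappa^{-2}$ times the largest value of $|w|$ or $|v|$ in $\mathcal N^i_R$ during block $k$. Set

$$E=\max\Big\{\nu_{i,k},\max_{j\in\mathcal N^i_R}|e_{j,k-1}|\Big\},\qquad\bar U=\max\{\bar s,E^2/\bar s\}.$$

Since $\bar s\ge s_{j,k-1}\ge1$, we have $\bar U\le\max\{\nu_{i,k}^2,\max_{j\in\mathcal N^i_R}U_{j,k-1}\}$.

Extend the minimizer of (P1) to the whole network by using the true initial states and process noises outside $\mathcal N^i_R$. The resulting trajectory and the true one are $(E+r^*)$-close off $(B\cap\Omega)\cup B'$. Similarly, the prediction used after a rejection has error at most $\Lambda E$.

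Call the window *good* if $B\cap\Omega\in\mathcal T$, and *bad* otherwise. In a good window the true trajectory is feasible for (P1) with $r=E$, so $r^*\le E$. There are four cases.

- *Good and accepted.* Separation gives $|e_{i,k}|\le\kappa E$. Hence $U_{i,k}\le\max\{1,\kappa\bar U\}$.
- *Good and rejected.* Here $\Gamma\bar s<E$, so $s_{i,k}\le E^2/(\Gamma\bar s)\le\kappa\bar U$. Also $|e_{i,k}|^2/s_{i,k}\le\Lambda^2E^2/(\Gamma\bar s)\le\kappa\bar U$.
- *Bad and accepted.* Here $|e_{i,k}|\le\Lambda(E+\Gamma\bar s)$, so $U_{i,k}\le\Gamma(1+\Gamma)^2\bar U\le4\Gamma^3\bar U$.
- *Bad and rejected.* Here $U_{i,k}\le\Gamma\bar U$.

Thus $U_{i,k}\le\max\{1,G_{i,k}\bar U\}$, where $G_{i,k}=\kappa$ for a good window and $G_{i,k}=4\Gamma^3$ for a bad one.

Put $Z_{i,k}=\max\{1,\nu_{i,k}^2,\max_{j\in\mathcal N^i_R}|x_{j,0}|^2\}$. Induction on $k$ gives the pathwise bound

$$U_{i,k}^\theta\le1+\sum_{l=1}^k\ \sum_{i_1,\dots,i_l}\big(G_{i_1,k}\,G_{i_2,k-1}\cdots G_{i_l,k-l+1}\,Z_{i_l,k-l+1}\big)^\theta,$$

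where $i_1=i$ and consecutive agents are within $R$ hops of each other.

The factors $G$ in one product depend on $B$ in disjoint time intervals, so they are independent. Assumption 2 bounds $\mathbb EZ^{2\theta}$ uniformly. The Cauchy–Schwarz inequality now gives

$$\mathbb EU_{i,k}^\theta\le1+\big(\sup\mathbb EZ^{2\theta}\big)^{1/2}\sum_{l\ge1}\rho_0^{l/2}<\infty.$$

Finally, the output error is at most $\Lambda^3$ times the maximum of a bounded number of terms $|e_{j,k}|$ and $|w_{j,\tau}|$. Its moment of order $\theta$ is therefore uniformly bounded as well. ■

### B. Guarantees Uniform in Network Size and Time

*Theorem 2 (Linear Systems):* Let $\mathfrak G$ have subexponential growth. For every uniformly detectable linear family on $\mathfrak G$ and every $p<1/2$, there are $T$, separating families, and $\theta>0$ such that, under Assumption 2, LIOR satisfies

$$\mathbb P(|\hat x_{i,t}-x_{i,t}|>\lambda)\le C\lambda^{-\theta}\qquad\text{for all }i,\ t,\text{ and }\lambda>0.\tag{17}$$

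The constants $T,\theta$ depend only on $p,n,m,L,\mu,g$, and $C$ also depends on $\bar\sigma$. The number $K$ of rounds per time step is independent of $p$.

*Proof:* By Corollary 1, we may take $\pi_0=e^{-c\gamma T/4}$. Choose $C_3$ such that $4\Gamma^3\le e^{C_3T}$ for all $T\ge1$, and put $\theta=\min\{2,c\gamma/(16C_3)\}$. Then

$$\rho_0\le g(KT)^2\big(e^{-\theta\gamma T}+e^{-c\gamma T/8}\big),$$

which tends to zero as $T\to\infty$. Apply Lemma 5 and Markov's inequality. ■

*Theorem 3 (Nonlinear Systems):* Let $\mathfrak G$ have subexponential growth. For every uniformly detectable family of Lipschitz systems on $\mathfrak G$, there are $T$ and $p_0>0$, depending only on $n,m,L,\mu,g$, with the following property. Under Assumption 2 with $p\le p_0$, LIOR with $\mathcal T=\{\varnothing\}$ has $\mathbb E|\hat x_{i,t}-x_{i,t}|^2$ bounded uniformly over the family, the agents, and time.

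*Proof:* Choose $T$ so that $\{\varnothing\}$ is separating and $g(KT)^2\kappa^4<1/2$. We may take $\pi_0=p\,mTg(KT)$. For small enough $p$, condition (16) holds with $\theta=2$. ■

## V. Limits of Outlier Rejection

The results of this section apply to all causal estimators, including centralized ones.

### A. Networks of Exponential Growth

*Theorem 4 (Zero Tolerance):* Let $\mathfrak G$ have exponential growth. There is a uniformly detectable family of linear time-invariant systems on $\mathfrak G$, with $n=2$, $m=1$, and independent standard Gaussian initial states and noises, such that:

1. without outliers, the Kalman filter has uniformly bounded error variance at every agent;
2. for every $p>0$, every choice of estimators, and every $\lambda$, the supremum in (2) is at least $1/3$. This holds even for mutually independent measurement errors $v_{i,\tau}+\psi_{i,\tau}$ that are independent of the state.

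*Proof:* Let $g(r)\ge b^r$ with $b>1$, and put $\rho=b^{-1/4}$. For each $r$, choose a graph and an agent $o$ with $N=|\mathcal N^o_r|\ge b^r$. Take a breadth-first spanning tree of this ball, rooted at $o$. Let $N_j$ be the size of the subtree rooted at $j$.

Agent $j$ has state $(\xi_j,\zeta_j)$, with

$$
\begin{aligned}
\xi_{j,\tau}&=\xi_{j,\tau-1}+w_{j,\tau},\qquad y_{j,\tau}=\xi_{j,\tau}+v_{j,\tau}+\psi_{j,\tau},\\
\zeta_{j,\tau}&=\frac{\rho}{\sqrt{N_j}}\Big(\xi_{j,\tau-1}+\sum_{l\text{ child of }j}\sqrt{N_l}\,\zeta_{l,\tau-1}\Big)+w'_{j,\tau}.
\end{aligned}
$$

Outside the ball, put $\zeta_{j,\tau}=w'_{j,\tau}$.

The rows of the $\zeta$-dynamics have disjoint supports and Euclidean norm at most $\rho$. Every sequence $X=(\xi,\zeta)$ therefore satisfies

$$\|\xi\|\le\|\mathcal R(X)\|,\qquad\|\zeta\|\le\|\mathcal R(X)\|+\rho(\|\xi\|+\|\zeta\|).$$

Thus (1) holds with $\mu=3/(1-\rho)$. Without outliers, the posterior precision matrix $\mathcal R^\top\mathcal R$ has all eigenvalues at least $\mu^{-2}$. This proves the first assertion.

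Fix $p>0$ and $t\ge2(r+1)$. Perturb the trajectory by adding $p/t$ to $w_{j,\tau}$ for every $j$ in the ball and $1\le\tau\le t$. This increases $\xi_{j,\tau}$ by $\delta_\tau=p\tau/t$. If $d_j$ is the depth of $j$, then $\zeta_{o,t}$ increases by

$$\frac1{\sqrt N}\sum_j\rho^{d_j+1}\delta_{t-d_j-1}\ \ge\ \frac p2\rho^{r+1}\sqrt N\ \ge\ \frac{p\rho}2b^{r/4}=:2\lambda_r.$$

The relative entropy between the perturbed and original noise laws is $Np^2/(2t)$. For large $t$, their total variation distance is at most $1/3$.

We hide the change in the readings by the standard two-point contamination argument [20]. Let $\phi$ be the standard normal density. Since $\delta_\tau\le p$, the function $(1-p)\max\{\phi,\phi(\cdot-\delta_\tau)\}$ has integral at most $(1-p)(1+p)\le1$. It is therefore dominated by a probability density $\chi_\tau$. Both $\chi_\tau$ and $\chi_\tau(\cdot+\delta_\tau)$ dominate $(1-p)\phi$, so both are possible laws of $v_{j,\tau}+\psi_{j,\tau}$ at outlier rate $p$. Using them inside the ball defines scenarios 0 and 1, respectively.

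Start from scenario 0, perturb the trajectory, and subtract $\delta_\tau$ from the measurement errors in the ball. The data are unchanged, so any estimate of $\zeta_{o,t}$ errs by at least $\lambda_r$ in one of the two runs. The second run is within total variation distance $1/3$ of scenario 1. Hence one of the two scenarios has error at least $\lambda_r$ with probability at least $1/3$. Let $r\to\infty$. ■

### B. The Dichotomy

*Corollary 2 (One Half or Zero):* For every nonempty family $\mathfrak G$ of finite connected graphs of uniformly bounded degree,

$$p^*(\mathfrak G)=\begin{cases}1/2&\text{if }\mathfrak G\text{ has subexponential growth},\\0&\text{otherwise.}\end{cases}$$

The value is the same if only scalable estimators are allowed.

*Proof:* By Theorems 2 and 4, it remains to exclude $p\ge1/2$. Give every agent a directly measured scalar Gaussian random walk. Draw an independent copy $x'$ of the trajectory, with its own measurement noise. Replace each reading by the reading of the copy with probability $1/2$. The data are symmetric in the two copies, so every estimator satisfies

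$$\mathbb P(|\hat x_{i,t}-x_{i,t}|>\lambda)\ge\tfrac12\mathbb P(|x_{i,t}-x'_{i,t}|>2\lambda).$$

The right side tends to $1/2$ as $t\to\infty$. ■

*Remark:* The polynomial tail in (17) is unavoidable, as it is for erasures [11]. Take $x_\tau=ax_{\tau-1}+w_\tau$ with $a>1$ and standard Gaussian noise, and let each outlier set the reading to zero. With probability $p^k$, the last $k$ readings are lost, and the state contains an unseen Gaussian term of standard deviation $a^{k-1}$. A bounded moment of order $\theta$ thus requires $pa^\theta\le1$.

## VI. Conclusion

For uniformly detectable linear networks with randomly located outliers, the worst-case breakdown point is decided by the growth of the graph. It is $1/2$ under subexponential growth, where constant resources per agent suffice. It is $0$ under exponential growth, even with centralized processing. Under subexponential growth, Lipschitz nonlinear networks also tolerate a positive rate that is independent of their size. We have not determined the best rate for nonlinear systems, or how small the local windows can be as $p\to1/2$.

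## Appendix A

*Proof of Lemma 1:* Fix $z$, and put

$$E(r)=\sum_{d(z,z')\le r}\|X'_{z'}-X_{z'}\|^2,\qquad D(r)=\sum_{d(z,f)\le r}\Delta_f^2.$$

For $r\ge2$, let $X''$ agree with $X'$ within distance $r$ of $z$ and with $X$ elsewhere. A residual depends only on states within distance $1$ of its site. Therefore $\mathcal R_f(X'')-\mathcal R_f(X)$ equals $\Delta_f$ if $d(z,f)\le r-1$, and it vanishes if $d(z,f)\ge r+2$. The remaining residuals involve changed states only at distances $r-1$ and $r$ from $z$.

Applying (1) to $X$ and $X''$ gives

$$E(r)\le\mu^2D(r)+C\big(E(r)-E(r-2)\big),$$

where $C=\max\{2,\mu^2(L+1)^2h(1)\}$. Define $\gamma$ by $e^{-24\gamma}=1-1/C$. Then

$$E(r-2)\le e^{-24\gamma}E(r)+\mu^2D(r).$$

Iterate over $r=2,4,\dots$. Since $E$ is bounded, there is a constant $C'$, depending only on $\mu$ and $\gamma$, such that

$$E(0)\le C'\sum_fe^{-12\gamma d(z,f)}\Delta_f^2\le C'V(2\gamma)\max_fe^{-10\gamma d(z,f)}\Delta_f^2.$$

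This is (3) with all residuals allowed.

It remains to remove the outputs that are not earlier than $z=(i,\tau)$. If $\tau=t_0$, then $X'_z-X_z$ is itself a difference of state residuals. Otherwise, apply the bound just proved on the interval $[t_0,\tau-1]$ to the sites $(j,\tau-1)$ with $j\in\mathcal N^i_1$. Then use the Lipschitz bound for $a_{i,\tau}$ and the state residual at $z$. This changes only the constant $C_1$. ■

*Proof of Lemma 4:* Since $F$ is triangular, we may discard all points after $z$.

*Step 1: Rescaling.* For $z'\preceq z$, define

$$\varphi(z')=\min\ e^{3\gamma\operatorname{length}(z_0,\dots,z_j)}\,(2C_0)^{-|\{l<j\,:\,z_l\in S\}|},$$

where the minimum is over all chains $z=z_0\succ z_1\succ\dots\succ z_j=z'$. Then $\varphi(z)=1$, and the hypothesis on $S$ gives $\varphi(z')\ge e^{2\gamma d(z,z')}$.

Let $\tilde F(z',z'')=F(z',z'')\varphi(z'')/\varphi(z')$. Appending $z''$ to an optimal chain for $z'$ and using (4), we obtain

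$$\sum_{z''}|\tilde F(z',z'')|e^{\gamma d(z',z'')}\le\begin{cases}1/2,&z'\in S,\\C_0,&z'\notin S.\end{cases}\tag{18}$$

*Step 2: A Gaussian model.* Put $\omega(z')=e^{-\gamma d(z,z')/2}$. Let $\zeta=\tilde F\zeta+\xi$, where the $\xi(z')$ are independent centered Gaussian variables with standard deviations $\omega(z')$. At each $z'\in O$, observe $\zeta(z')$ with independent Gaussian noise of the same standard deviation.

Each $\zeta(z')$ is a linear combination of earlier coordinates outside $S$, plus a centered Gaussian remainder. For $z'\in S$, induction using (18) shows that the absolute values of the coefficients sum to at most $1$ and that the remainder has standard deviation at most $2\omega(z')$. For $z'\notin S$, one more use of (18) gives the bounds $C_0$ and $3C_0\omega(z')$.

List the coordinates outside $S$ in order as $\zeta_1,\dots,\zeta_N$, so that $\zeta_N=\zeta(z)$. For fixed $O$, let $\Sigma_j^-$ be the covariance of $(\zeta_1,\dots,\zeta_j)$ given the observations before $j$. Let $\Sigma_j$ be its covariance given the observations up to and including $j$. Write $\sigma_j^2$ for the last diagonal entry of $\Sigma_j^-$. This number depends only on the part of $O$ before $j$.

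*Step 3: Two determinant inequalities.* For $s>0$, put $\Psi_s(\Sigma)=\log\det(\mathrm{Id}+\Sigma/s)$. Let $\zeta_l^s$ be $\zeta_l$ plus fresh Gaussian noise of variance $s$.

By the Schur complement formula, $\Psi_s(\Sigma_j^-)-\Psi_s(\Sigma_{j-1})=\log(1+v_s/s)$. Here $v_s$ is the variance of $\zeta_j$ given $\zeta_1^s,\dots,\zeta_{j-1}^s$ and the earlier observations. Step 2 gives $v_s\le\min\{\sigma_j^2,\ C_0^2s+9C_0^2\omega_j^2\}$. Hence

$$\Psi_s(\Sigma_j^-)-\Psi_s(\Sigma_{j-1})\le\min\{\sigma_j^2/s,\,C_0^2\}+\log(1+9C_0^2\omega_j^2/s).\tag{19}$$

If $j\notin O$, then $\Sigma_j=\Sigma_j^-$. If $j\in O$, then $\Psi_s(\Sigma_j^-)-\Psi_s(\Sigma_j)$ is twice the mutual information between the new observation and $(\zeta_1^s,\dots,\zeta_j^s)$, conditional on the earlier observations. Keeping only $\zeta_j^s$ cannot increase this information. After the observation, the variance of $\zeta_j$ is at most $\omega_j^2$. Thus

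$$\Psi_s(\Sigma_j^-)-\Psi_s(\Sigma_j)\ge\log(1+\sigma_j^2/s)-\log(1+\omega_j^2/s).\tag{20}$$

*Step 4: A fractional trace.* Put $\vartheta=\eta/(2C_0^2)<1/2$. For $x\ge0$,

$$x^\vartheta=c_\vartheta\int_0^\infty\log(1+x/s)\,s^{\vartheta-1}\,ds,\qquad c_\vartheta=\frac{\vartheta\sin\pi\vartheta}{\pi}\le\vartheta^2.$$

Direct integration also gives

$$c_\vartheta\int_0^\infty\min\{x/s,C_0^2\}\,s^{\vartheta-1}\,ds=\frac{c_\vartheta C_0^{2(1-\vartheta)}}{\vartheta(1-\vartheta)}\,x^\vartheta\le\eta\,x^\vartheta.$$

Integrating (19) and (20) against $c_\vartheta s^{\vartheta-1}ds$ yields

$$\operatorname{tr}\Sigma_j^\vartheta-\operatorname{tr}\Sigma_{j-1}^\vartheta\le(\eta-\mathbf 1_{j\in O})\,\sigma_j^{2\vartheta}+4C_0\,\omega_j^{2\vartheta},$$

where $\Sigma_0$ is the empty matrix. The first term on the right has mean zero. Let $v_O$ be the variance of $\zeta(z)$ given all the observations. Since $v_O$ is a diagonal entry of $\Sigma_N$, summing over $j$ gives

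$$\mathbb E\,v_O^\vartheta\le\mathbb E\operatorname{tr}\Sigma_N^\vartheta\le4C_0V(\vartheta\gamma).\tag{21}$$

*Step 5: The identity.* Expand the error of the optimal linear estimate of $\zeta(z)$ in the independent noises. This gives

$$\zeta(z)=\sum_{z'\in O}q(z')\zeta(z')+\sum_{z'}q'(z')(\zeta-\tilde F\zeta)(z'),\qquad\sum_{z'}\big(q(z')^2+q'(z')^2\big)\omega(z')^2=v_O,$$

with $q=0$ off $O$. The law of $\zeta$ is nondegenerate, so this linear identity holds for every vector.

Substituting $u/\varphi$ gives (8) with $Q(z,\cdot)=q/\varphi$ and $Q'(z,\cdot)=q'/\varphi$. Since $e^{\gamma d(z,z')}/\varphi(z')\le\omega(z')^2$, the Cauchy–Schwarz inequality gives

$$M_z(O)\le\sum_{z'}\big(|q(z')|+|q'(z')|\big)\omega(z')^2\le\sqrt{2V(\gamma)\,v_O}.$$

The lemma follows from (21) and Markov's inequality. ■
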